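# What Dynamic Bayesian Network Hybrid Models Learn Under Fast Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Gaussian dynamic Bayesian networks are used to optimize control policies for nonlinear bioprocesses, on the ground that a linear model is adequate when monitoring is fast. We determine what such a network learns as the monitoring interval tends to zero. For a smooth process, a fixed set of batches and a diffuse prior, the posterior of the end-to-end effect concentrates at a point, but in general not at the right one. For every knowledge graph, we find exactly which limits can arise from a process whose true net effect is nil. They form a group. The group is compact only when the graph is a disjoint union of complete graphs, and it contains every matrix of positive determinant when the graph is strongly connected but incomplete. Correct structural knowledge can thus turn a bounded error into an unbounded one, and policy optimization can return the worst feasible policy. Changing the estimator does not remove the difficulty: with $n$ state variables and $R$ batches, a continuous fitting rule that never reverses an effect exists if and only if $n\le 2$ or $R\le n+2$. We also give a sharp error bound that can be computed from the one-step fits.

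## 1 Introduction

This work concerns model-based control in biomanufacturing, where batches are few but each batch can be measured very often. Zheng et al. (2021) proposed a framework for this setting. Kinetic knowledge supplies a graph recording which variables act on which. A linear Gaussian dynamic Bayesian network (DBN) on that graph, with separate coefficients in each period, is fitted to the batches. A policy is then optimized against the posterior, which is meant to account for model risk. The objective, the policy gradient and the Shapley values are all computed from *pathway matrices*, the products of the one-step coefficient matrices.

Real kinetics are nonlinear. Zheng et al. (2021, Section 3.1) justify the linear model by the speed of online sensors relative to the process. Faster monitoring does make each one-step fit nearly perfect, but it also adds factors to the product. We therefore ask what the fitted pathway matrix converges to, and whether the knowledge graph or the posterior protects against error in that limit.

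A nonlinear process usually has no single correct linear summary, so we need a test case with an unambiguous answer. Call a unit operation *neutral* if every batch leaves it in exactly the state in which it entered. Its true pathway matrix is the identity. We find all the matrices that the network can report instead.

Our contributions are as follows. 1) We identify the fast-monitoring limit and show that the posterior concentrates on it even with a fixed number of batches (Proposition 1). 2) For every knowledge graph, we determine the exact set of limits produced by neutral operations (Theorem 1). Each limit is attained by an operation that perturbs the state by arbitrarily little. As a consequence, the ranking of all policies can be reversed (Corollary 2). 3) We determine exactly when some other estimator can avoid such reversals (Theorem 2). 4) For the complete graph, we give a sharp bound on the error at any finite monitoring rate (Theorem 3). Theorems 1 and 2 are the main results.

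## 2 Literature Review

Work building on Zheng et al. (2021) includes sensitivity analysis of policy-augmented networks (Zhao et al. 2024), which takes the network as given. The limiting coefficients in our Proposition 1 are a graph-restricted form of statistical linearization (Roberts and Spanos 1990).

It is well known that iterating a misspecified one-step model can differ from regressing directly across the whole horizon (Jordà 2005). In reinforcement learning, the corresponding error is bounded by a multiple of the approximation error (Tsitsiklis and Van Roy 1997). For elliptic diffusions, Mou and Zhu (2024) keep this multiple bounded as the time step vanishes. These results bound the size of the error. They do not describe which errors occur or how this depends on a graph.

Fine sampling is also known to bias drift estimates for multiscale diffusions (Pavliotis and Stuart 2007). The closest statistical precedent is Diehl et al. (2016), who use small, fast loops to show that the likelihood estimator of a constant drift is discontinuous in the uniform norm. We borrow this device. Our data are an ensemble of batches following one flow, which must respect the graph and return every state to its origin, and we obtain the whole attainable set.

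For the complete graph, the fitted pathway is a product of orthogonal projections. That such products converge to an isometry is the mechanism of the quantum Zeno effect (Misra and Sudarshan 1977, Aharonov and Vardi 1980). That a closed loop can leave behind a rotation, its *holonomy*, is also classical (Kobayashi and Nomizu 1963, Guichardet 1984, Wilczek and Zee 1984). Dalla Riva (2026) studies rotational holonomy in latent position models. The complete-graph case of Theorem 1 is essentially this classical fact. On other graphs each coordinate is projected onto a different subspace, and the covariance is generally not preserved. To our knowledge, the resulting groups have not been studied.

Dym et al. (2024) use topological invariants to rule out continuous canonical orientations of point clouds, and Theorem 2 uses an obstruction of the same kind. Their theorem concerns exactly equivariant functions of a single, possibly degenerate, configuration. Ours uses only nondegenerate data, allows arbitrary dependence on the whole record, assumes no equivariance, and has a matching converse. Theorem 3 is a matrix version of the angle inequalities for scalar correlations (Barrett et al. 1993).

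## 3 Modeling a Monitored Unit Operation

Section 3.1 describes the true process. Section 3.2 describes the fitted network and its limit.

### 3.1 Kinetics and Knowledge Graph

An *operation* is an equation $\dot s=f(t,s)$ on $\mathbb R^n$, $0\le t\le T$, where $f$ is smooth and is Lipschitz in $s$ uniformly in $t$. Write $\Phi_t$ for its flow. Process parameters follow a fixed recipe, which is absorbed into $f$. Control enters upstream in Section 4.2.

The initial state $z$ has law $P$. This is either the empirical law of $R$ batches or a population law. Put $s(t)=\Phi_t(z)$, $\Sigma(t)=\mathrm{Cov}(s(t))$ and $\Sigma=\Sigma(0)$. There is no process noise, as in the case $\kappa=\infty$ of Zheng et al. (2021). We return to noise in Section 4.1.

**Assumption 1.** $P$ has finite second moments, and $\Sigma(t)$ is positive definite for all $t$.

We only consider operations satisfying Assumption 1, including those that we construct.

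A *knowledge graph* $\mathcal G$ assigns to each $k\in\{1,\dots,n\}$ a parent set $pa(k)$ containing $k$. We write $j\to k$, and speak of an edge, when $j\in pa(k)$ and $j\ne k$. An operation *respects* $\mathcal G$ if each $f_k$ depends only on $t$ and $s_{pa(k)}$. Every node counts as its own ancestor. A *component* means a strongly connected component. A *source clique* is a component $K$ such that $pa(k)=K$ for all $k\in K$.

### 3.2 The Fitted Network and Its Limit

Monitor at times $t_h=h\Delta$, where $\Delta=T/N$ and $h=0,\dots,N$. The DBN postulates
$$s(t_{h+1})=\mu_{h+1}+B_h\big(s(t_h)-\mu_h\big)+\text{independent Gaussian errors},$$
with row $k$ of $B_h$ supported on $pa(k)$. Its pathway matrix is $M_N=B_{N-1}\cdots B_0$, written $\mathbf R_{1,N}$ by Zheng et al. (2021). Let $\widehat B_h$ be the least-squares coefficients under $P$, and let $\widehat M_N=\widehat B_{N-1}\cdots\widehat B_0$.

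For a finite data set $\mathcal D$, we use the diffuse limit of their conjugate prior, without truncation. It is flat on the means and coefficients, and has density $1/v^2$ on each variance $v^2$. A regression with zero residuals is given a point-mass posterior.

Define $\widehat A(t)$, with row $k$ supported on $pa(k)$, and $M(t)$ by
$$\widehat A(t)_{k,pa(k)}=\mathrm{Cov}\big(f_k(t,s(t)),\,s_{pa(k)}(t)\big)\,\big[\Sigma(t)_{pa(k),pa(k)}\big]^{-1},\qquad \dot M=\widehat A M,\quad M(0)=I. \tag{1}$$
Let $D=\mathrm{Cov}(s(T),z)\Sigma^{-1}$ be the direct regression coefficient of the final state on the initial state.

**Proposition 1.** *For any operation and any graph:*

1. *$\widehat M_N\to M(T)$ as $N\to\infty$.*
2. *For $R\ge n+4$ fixed batches, $\mathbb E[M_N\mid\mathcal D]=\widehat M_N$ and $\mathbb E\big[\|M_N-\widehat M_N\|_F^2\mid\mathcal D\big]=O(1/N)$.*
3. *For each source clique $K$, $M(t)_{KK}\,\Sigma_{KK}\,M(t)_{KK}^\top=\Sigma(t)_{KK}$. If $\mathcal G$ is complete, then $M(T)\ne D$ whenever $s(T)$ is not almost surely an affine function of $z$.*

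All proofs are in Appendix A. We call $M(T)$ the *limiting pathway*. By part 2, the posterior becomes certain of it without any new batch being run. By part 3, the complete network reports in the limit that the initial state explains all of the final variance linearly, whatever the kinetics.

## 4 Limiting Pathways of Neutral Operations

Section 4.1 states the classification, and Section 4.2 applies it to policy optimization.

### 4.1 Classification by Knowledge Graph

An operation is *neutral* if $\Phi_T(x)=x$ for all $x\in\mathbb R^n$. It is *$\varepsilon$-small* if, for all $t$ and $x$,
$$|\Phi_t(x)-x|\le\varepsilon(1+|x|),\qquad\|\nabla\Phi_t(x)-I\|\le\varepsilon.$$

**Assumption 2.** For each $j$, the support of $P$ contains $n+2$ points with distinct $j$th coordinates.

This holds for every law with a density, and for $R\ge n+2$ batches in general position.

Let $\mathcal H(\mathcal G,\Sigma)$ be the group of $n\times n$ matrices $M$ such that

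- (i) $M_{kj}=0$ unless $j$ is an ancestor of $k$;
- (ii) $\det M_{KK}>0$ for every component $K$;
- (iii) $M_{KK}\Sigma_{KK}M_{KK}^\top=\Sigma_{KK}$ for every source clique $K$.

**Theorem 1.** *Fix $\mathcal G$ and $P$, and let Assumptions 1–2 hold. The limiting pathway of every neutral operation respecting $\mathcal G$ lies in $\mathcal H(\mathcal G,\Sigma)$. Conversely, for every $M\in\mathcal H(\mathcal G,\Sigma)$ and every $\varepsilon>0$, some $\varepsilon$-small neutral operation respecting $\mathcal G$ has limiting pathway exactly $M$.*

Properties (i)–(iii) are therefore all that the network is guaranteed to get right. Any node outside the source cliques makes the group unbounded, which gives the following cases.

**Corollary 1.** *The limiting pathways of neutral operations form:*

1. *the set $\{I\}$, if $\mathcal G$ has no edges;*
2. *a product of rotation groups, after whitening each component, if $\mathcal G$ is a disjoint union of complete graphs;*
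3. *an unbounded set, for every other graph.*

*If $\mathcal G$ is strongly connected but not complete, every matrix of positive determinant occurs.*

For example, take $n\ge3$ and suppose that one kinetic dependence is known, correctly, to be absent. If we ignore this knowledge and fit the complete graph, the error is at worst a rotation. If we use it, the fitted effects can be of any size.

The operations in Theorem 1 have small displacements, but their velocities may be large. For fixed $N$, the fit $\widehat M_N$ tends to $I$ as $\varepsilon\to0$. The error appears once monitoring is fast enough to resolve the motion.

Additive process noise does not remove the effect at the population level. Compress the operation into $[0,\tau]$, set the drift to zero afterwards, and add Brownian noise of any fixed intensity. Part 1 of Proposition 1 is unchanged, because the noise increments are uncorrelated with the current state. After rescaling time, the noise during the operation has size $O(\sqrt\tau)$. Gronwall's inequality then gives uniform $L^2$ convergence to the noiseless trajectories. Hence, as $\tau\to0$, the limit (1) tends to $M$ while $\mathbb E[s(T)\mid z]$ tends to $z$.

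### 4.2 Consequences for Policy Optimization

Let a controlled upstream stage feed a neutral operation, and let the reward be $c^\top s(T)$. Under policy $\theta$, the upstream stage delivers a state with mean $\bar s(\theta)$, continuous on a compact policy set $\mathbb C$. Suppose that $\bar s$ is known without error. The true objective is $J(\theta)=c^\top\bar s(\theta)$.

The operation is fitted from $R\ge n+4$ batches with initial mean $\mu$. The posterior is independent across periods (Appendix A.1), and least squares maps sample means to sample means. The posterior-averaged objective is therefore
$$\mathcal J_N(\theta)=c^\top\mu+c^\top\widehat M_N\big(\bar s(\theta)-\mu\big).$$

**Corollary 2.** *Let Assumptions 1–2 hold, and let $c$ be supported on a component with at least two nodes. For every $\varepsilon>0$, there is an $\varepsilon$-small neutral operation respecting $\mathcal G$ for which*
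$$\mathcal J_N(\theta)\to 2c^\top\mu-J(\theta)\quad\text{uniformly on }\mathbb C.$$
*Every limit point of global maximizers of $\mathcal J_N$ is then a global minimizer of $J$.*

## 5 Other Fitting Rules and Error Analysis

Section 5.1 asks whether a different estimator can do better. Section 5.2 gives a condition under which least squares is accurate.

### 5.1 When Reversals Can Be Avoided

One might try an informative prior, a robust loss, or smoothing across periods. We treat all continuous methods that output a time-varying linear model at once, and we impose no graph.

Let $\mathcal X$ be the set of $R$-tuples of distinct points that affinely span $\mathbb R^n$. A *record* is a smooth path $X:[0,T]\to\mathcal X$, such as the trajectories of $R$ batches. A *fitting rule* assigns to each record a matrix path $\widehat A_X(\cdot)$, which may depend on the whole record. We require only that $\widehat A_{X_\lambda}(t)$ be continuous in $(t,\lambda)$ for every smooth one-parameter family of records. Its pathway solves $\dot M_X=\widehat A_XM_X$ with $M_X(0)=I$.

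A rule *commits a reversal* if, for some operation with record $X$ and some time $t$, the true map is exactly linear, $\Phi_t(x)=Qx$ for all $x$, and yet
$$c^\top M_X(t)=-\gamma\,c^\top Q\qquad\text{for some }c\neq0,\ \gamma>0.$$
For the reward $c^\top s(t)$, the fitted model then ranks all initial states in exactly the wrong order.

**Theorem 2.** *Let $R\ge n+1$. A fitting rule that commits no reversal exists if and only if $n\le2$ or $R\le n+2$. More precisely:*

1. *If $n\le2$ or $R\le n+2$, some rule returns $M_X(t)=Q$ whenever $\Phi_t$ is the linear map $Q$.*
2. *If $n\ge3$ and $R\ge n+3$, then every rule commits a reversal, starting from any given initial states in $\mathcal X$. If the rule is exact for linear kinetics, it commits one at the end of a neutral operation.*

The case study of Zheng et al. (2021) has five state variables and eight laboratory batches, so its dimensions fall just within the second case. This is a statement about worst-case guarantees. We do not claim that a reversal occurs in their data.

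### 5.2 A Sharp Bound at Any Monitoring Rate

Return to least squares on the complete graph, and allow unequal monitoring intervals. Let $\cos\phi_h$, with $\phi_h\in[0,\pi/2]$, be the smallest canonical correlation between $s(t_h)$ and $s(t_{h+1})$. Equivalently, $\cos^2\phi_h$ is the smallest fraction of variance explained by the $h$th fit, over all linear combinations of the next state. Put $L=\sum_h\phi_h$.

**Theorem 3.** *If $L\le\pi/2$, then in operator norm*
$$\big\|\Sigma(T)^{-1/2}\big(\widehat M_N-D\big)\Sigma^{1/2}\big\|\ \le\ \prod_{h=0}^{N-1}\cos\phi_h-\cos L\ \le\ \frac{L^2}{2}.$$
*This holds for any square-integrable process with nonsingular covariances. For any prescribed angles with $L\le\pi/2$, the first inequality is an equality for an autonomous process with $n=2$.*

The DBN treats its residuals as independent, so the variance it reports is of order $\sum_h\phi_h^2$. For a smooth process this is $O(1/N)$. Its worst-case error is instead of order $(\sum_h\phi_h)^2$, which does not vanish with faster monitoring. The quantity to check in practice is therefore $L$.

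## 6 A Worked Example

The effects above also occur for simple autonomous kinetics. Write $w=s_1+is_2$ and consider
$$\dot w=i\,(2|w|^2-3)\,w, \tag{2}$$
cut off smoothly outside a large disc. Take nine batches: a regular hexagon on $|w|=1$ and an equilateral triangle on $|w|=\sqrt2$. The two rings turn with angular velocities $-1$ and $+1$.

On each ring, $\sum w=\sum w^2=0$ and $\sum|w|^2=6$. Hence $\Sigma(t)=\frac23I$, and the regression coefficient across any interval $\Delta$ is $\frac12(e^{i\Delta}+e^{-i\Delta})=\cos\Delta$ times the identity.

At $T=\pi$, every batch ends at the negative of its initial state. The network reports $\widehat M_N=\cos^N(\pi/N)\,I$. The table gives exact values, rounded, with the posterior standard deviation (SD) derived in Appendix A.6.

| Transitions $N$ | Variance explained per step | Posterior mean of $(M_N)_{11}$ | Posterior SD |
|---|---|---|---|
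| 1 | 1 | $-1$ | 0 |
| 5 | 0.655 | 0.347 | 0.366 |
| 35 | 0.992 | 0.868 | 0.239 |
| 1400 | 0.999995 | 0.996 | 0.042 |

The last two rows use as many transitions as sampling a 140-hour run every four hours and every six minutes, respectively.

To see the effect of sparsity, add an accumulating variable with $\dot s_3=s_1$. Start it at $0$ on the inner ring and at $1$ on the outer ring. The correct graph has edges $1\leftrightarrow2$ and $1\to3$. Then (1) gives $M(T)=I+Te_3e_1^\top$. When $T$ is a multiple of $2\pi$, all nine batches are back at their initial states, yet the fitted effect of $s_1$ on $s_3$ equals $T$. With the complete graph, $M(T)$ would stay bounded, by Proposition 1.

## 7 Conclusion

Fast monitoring does not by itself justify a linear DBN. The network converges to a limit that can differ from the truth by any element of a group determined by the knowledge graph and the initial covariance. Under a diffuse prior, the posterior gives no warning. With at least three state variables and $n+3$ batches, every continuous method of fitting a time-varying linear model reverses some effect.

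For the complete graph, a small sum of residual angles does guarantee agreement with the direct regression. A sharp bound of this kind for sparse graphs remains open.

## Appendix A: Proofs

Throughout, $e_k$ is the $k$th unit vector, $E_{kj}=e_ke_j^\top$, and $[X,Y]=XY-YX$.

### A.1 Proof of Proposition 1

*Part 1.* We have $|f(t,s(t))|\le C(1+|z|)$, so $t\mapsto s(t)$ is continuously differentiable in $L^2(P)$. Since $k\in pa(k)$, row $k$ of $\widehat B_h-I$ is the regression coefficient of $s_k(t_{h+1})-s_k(t_h)$ on $s_{pa(k)}(t_h)$. Thus $\widehat B_h=I+\Delta\widehat A(t_h)+o(\Delta)$ uniformly in $h$, and $\widehat A$ is continuous. The claim is now the convergence of Euler's method for (1).

*Part 2.* Replace $\mu_1,\dots,\mu_N$ by the intercepts $\mu_{h+1}-B_h\mu_h$. This change of variables has unit Jacobian, so the prior stays flat. The posterior then factors into ordinary regressions, one for each pair $(h,k)$.

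In each regression, the slopes have a multivariate $t$ posterior with $R-|pa(k)|-1\ge3$ degrees of freedom (Box and Tiao 1973, Chapter 2). It is centered at least squares and has covariance
$$\frac{\widehat v_{h,k}^{\,2}}{R-|pa(k)|-3}\,\big[\Sigma(t_h)_{pa(k),pa(k)}\big]^{-1}, \tag{3}$$
where $\widehat v_{h,k}^{\,2}$ is the mean squared residual. This residual is at most the variance of the increment, so it is $O(\Delta^2)$.

Hence the matrices $\Xi_h=B_h-\widehat B_h$ are independent and centered, with $\mathbb E\|\Xi_h\|_F^2\le C\Delta^2$. Also $\|\widehat B_h\|\le1+C\Delta$ and $\mathbb E\|B_h\|^2\le(1+C\Delta)^2$. In the identity
$$M_N-\widehat M_N=\sum_{h=0}^{N-1}\widehat B_{N-1}\cdots\widehat B_{h+1}\,\Xi_h\,B_{h-1}\cdots B_0,$$
the terms are martingale differences, each with second moment $O(\Delta^2)$. Both claims follow.

*Part 3.* For a source clique, $\widehat A_{KK}\Sigma(t)_{KK}=\mathrm{Cov}(\dot s_K,s_K)$. Thus $\Sigma(t)_{KK}$ solves $\dot S=\widehat A_{KK}S+S\widehat A_{KK}^\top$. So does $M_{KK}\Sigma_{KK}M_{KK}^\top$, with the same initial value, and the two coincide. For the complete graph, $M(T)=D$ would therefore force the residual covariance $\Sigma(T)-D\Sigma D^\top$ to vanish. ∎

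### A.2 Proof of Theorem 1

Write $\mathcal H=\mathcal H(\mathcal G,\Sigma)$. Let $\mathfrak a$ be the space of matrices satisfying (i). It is closed under multiplication because ancestry is transitive.

Since $\widehat A(t)\in\mathfrak a$, we have $M(t)\in\mathfrak a$, and $\dot M_{KK}=\widehat A_{KK}M_{KK}$ for each component $K$. This gives (i) and (ii). For a neutral operation $\Sigma(T)=\Sigma$, so Proposition 1 gives (iii). It remains to prove the converse.

The group $\mathcal H$ is closed in $GL_n$. As a manifold it is a product of rotation groups, groups of matrices with positive determinant, and a vector space. Hence it is connected. Its Lie algebra is spanned by

- (a) the matrices $E_{kj}$, where $k$ lies in no source clique and $j$ is an ancestor of $k$;
- (b) the matrices $\Omega\,\Sigma_{KK}^{-1}$, padded with zeros, where $K$ is a source clique and $\Omega$ is skew-symmetric.

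**Step 1: Reduction to a Lie algebra.**

Fix $\varepsilon$. Let $\mathcal S\subseteq\mathcal H$ be the set of limiting pathways of $\varepsilon$-small neutral operations respecting $\mathcal G$. Because $\widehat A$ is linear in the velocity, reparametrizing time does not change the limiting pathway. We may therefore let each piece of an operation start and end at rest, and join pieces smoothly.

Running two neutral operations in succession multiplies their pathways. The result is still $\varepsilon$-small, since the second operation starts from the identity map. Running an operation backwards inverts its pathway. Thus $\mathcal S$ is a group.

Let $\mathfrak h$ be the set of derivatives $\gamma'(0)$ of $C^1$ matrix curves $\gamma$ with values in $\mathcal S$ and $\gamma(0)=I$. Multiplying and rescaling curves shows that $\mathfrak h$ is a linear space. It is invariant under conjugation by $\mathcal S$, so differentiating $\gamma(\alpha)Y\gamma(\alpha)^{-1}$ shows that it is closed under brackets.

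Suppose that $\mathfrak h$ contains (a) and (b). Choose curves $\gamma_1,\dots,\gamma_d$ whose derivatives form a basis of the Lie algebra of $\mathcal H$. By the inverse function theorem, the products $\gamma_1(\alpha_1)\cdots\gamma_d(\alpha_d)$ cover a neighborhood of $I$ in $\mathcal H$. Since $\mathcal H$ is connected, $\mathcal S=\mathcal H$. It therefore suffices to show that $\mathfrak h$ contains (a) and (b).

**Step 2: Elements of $\mathfrak h$ from small loops.**

For invertible $g\in\mathfrak a$, put $\Sigma^g=g\Sigma g^\top$ and $\mathfrak h^g=g\mathfrak hg^{-1}$. Let $\Lambda_k^g$ be the inverse of $\Sigma^g_{pa(k),pa(k)}$, padded with zeros, and put
$$Y^g_{kj}=E_{kj}\Lambda_k^g .$$
Note that $Y^g_{kj}=0$ if $j\notin pa(k)$. We claim that
$$Y^g_{kj}-Y^g_{jk}\in\mathfrak h^g\quad\text{for every edge }j\to k\text{ and every invertible }g\in\mathfrak a. \tag{4}$$
The matrix $g^{-1}(Y^g_{kj}-Y^g_{jk})g$ is a rational function of $g\in\mathfrak a$, and $\mathfrak h$ is a linear space. It is thus enough to prove (4) for $g$ in a neighborhood of $I$.

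Every such $g$ is reached by a linear flow that respects $\mathcal G$ and stays within $\varepsilon/2$ of $I$. This is clear for $I+rE_{kj}$ with $j\in pa(k)$ and $r$ small. For distinct $j,l,k$, the group commutator of $I+rE_{kl}$ and $I+r'E_{lj}$ equals $I+rr'E_{kj}$. By induction on path length, this covers all ancestors $j$ of $k$. By the inverse function theorem, products of these elementary matrices fill a neighborhood of $I$ in $\mathfrak a$. Linear kinetics respecting $\mathcal G$ are fitted exactly by (1), so this flow has pathway $g$.

Now fix an edge $j\to k$ and let $y=gz$. For $g$ near $I$, Assumption 2 shows that the support of $y_j$ has at least $n+2$ points. Take disjoint bump functions around $n+1$ of them, all vanishing near the last one. As functions of $y_j$, these are linearly independent modulo constants. Imposing $n$ linear conditions and normalizing, we obtain $\rho\in C_c^\infty(\mathbb R)$ with
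$$\mathrm{Cov}\big(\rho(y_j),y\big)=0,\qquad\mathrm{Var}\,\rho(y_j)=1.$$

Choose a smooth loop $u(t)$ in $\mathrm{span}(e_j,e_k)$, based at $0$, with $\int u_j\,du_k=1$. For small $\alpha\ge0$, set
$$\Psi_t(x)=x+\sqrt\alpha\,u(t)\,\rho(x_j).$$
These maps form a loop of diffeomorphisms, and $(\Psi_t^{-1}x)_j$ depends only on $x_j$. The velocity field is $\sqrt\alpha\,\dot u(t)\,\rho\big((\Psi_t^{-1}x)_j\big)$. It depends only on $x_j$ and moves only coordinates $j$ and $k$, so it respects $\mathcal G$.

For $s=\Psi_t(y)$, we have $\mathrm{Cov}(s)=\Sigma^g+\alpha uu^\top$ and $\mathrm{Cov}(\dot s,s)=\alpha\dot uu^\top$. The Sherman–Morrison formula gives
$$\widehat A=\alpha\sum_{i\in\{j,k\}}\frac{\dot u_i\,e_iu^\top\Lambda_i^g}{1+\alpha\,u^\top\Lambda^g_iu}.$$
The pathway $\Gamma(\alpha)$ of this loop is therefore smooth in $\alpha$, with $\Gamma(0)=I$. Since $\int u_i\,du_i=0$ and $\int u_k\,du_j=-1$, we get $\Gamma'(0)=Y^g_{kj}-Y^g_{jk}$.

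Run the linear flow to $g$, then this loop, then the linear flow backwards. For small $\alpha$, the result is an $\varepsilon$-small neutral operation with pathway $\gamma(\alpha)=g^{-1}\Gamma(\alpha)g$. Setting $\gamma(-\alpha)=\gamma(\alpha)^{-1}$ gives a $C^1$ curve in $\mathcal S$, which proves (4).

**Step 3: Separating the two terms in (4).**

Let $\mathcal R_k=\mathrm{span}\{E_{kl}:l\in pa(k)\}$. For every $g$, this is also the span of $\{Y^g_{kl}:l\in pa(k)\}$. Call $k$ *free* if $\mathcal R_k\subseteq\mathfrak h^g$ for all invertible $g\in\mathfrak a$. We show:

*If there is an edge $j\to k$ with $Y^g_{kj}\in\mathfrak h^g$ for all $g$, then $k$ is free.*

Let $p=I+e_kb^\top$, with $b$ supported on $pa(k)\setminus\{k\}$. Then $pe_k=e_k$ and $\Lambda_k^{pg}=p^{-\top}\Lambda_k^gp^{-1}$. Hence $\mathfrak h^g$ contains
$$p^{-1}Y^{pg}_{kj}\,p=e_k(p^{-1}e_j)^\top\Lambda^g_k=Y^g_{kj}-b_jY^g_{kk}.$$
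It follows that $Y^g_{kk}\in\mathfrak h^g$ for all $g$.

Conjugation by $p$ preserves $\mathcal R_k$. In proving $\mathcal R_k\subseteq\mathfrak h^g$, we may therefore replace $g$ by $pg$. Choose $b$ so that the $k$th coordinate becomes uncorrelated with its other parents. Then $Y^g_{kk}$ is a positive multiple of $E_{kk}$, so $E_{kk}\in\mathfrak h^g$.

Let $l\ne k$ be any parent of $k$, and put $X=Y^g_{kl}-Y^g_{lk}\in\mathfrak h^g$. The first term is supported on row $k$ and has zero $(k,k)$ entry. The second is supported on row $l$. Consequently,
$$[E_{kk},X]=Y^g_{kl}+Y^g_{lk}E_{kk},\qquad[E_{kk},[E_{kk},X]]=Y^g_{kl}-Y^g_{lk}E_{kk}.$$
Adding these gives $Y^g_{kl}\in\mathfrak h^g$. Thus $k$ is free.

Combined with (4), this has two consequences. First, the head of a one-way edge $j\to k$ is free, because then $Y^g_{jk}=0$. Second, every child $k$ of a free node $j$ is free, because $Y^g_{jk}\in\mathcal R_j$.

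**Step 4: Every node outside the source cliques is free.**

Let $K$ be a component that is not a source clique. If some one-way edge ends in $K$, Step 3 shows that all of $K$ is free. Otherwise, $K$ has no parents outside itself, and its edges form a connected, incomplete undirected graph. It then contains distinct nodes $j\leftrightarrow k\leftrightarrow l$ with $l\notin pa(j)$.

We show that $\mathfrak h^g$ contains every matrix supported on $K\times K$, which implies that all of $K$ is free. This property is unchanged when $g$ is multiplied on the left by an invertible matrix acting only on $K$. We may thus assume that $\Sigma^g_{KK}=I$.

Let $v=ae_j+be_k$ for scalars $a,b$, and let $p=I+ve_l^\top$. Since $j,k,l\in pa(k)$, we have $\Lambda_k^{pg}=p^{-\top}\Lambda^g_kp^{-1}$, and so $p^{-1}Y^{pg}_{kj}p=E_{kj}$. Since $l\notin pa(j)$, the restriction of $\Sigma^{pg}$ to $pa(j)$ is $I+vv^\top$. Its inverse is $I-vv^\top/(1+|v|^2)$. By (4), $\mathfrak h^g$ contains
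$$Z(a,b)=p^{-1}\big(Y^{pg}_{kj}-Y^{pg}_{jk}\big)p=E_{kj}-E_{jk}-\frac{b\,(E_{jl}-aE_{jj}-bE_{jk})}{1+a^2+b^2}.$$
In particular, it contains $Z(1,1)-Z(-1,1)=\frac23E_{jj}$.

The same argument applies to $og$ for any orthogonal $o$ acting only on $K$. It gives $o^\top E_{jj}\,o\in\mathfrak h^g$. These matrices span the symmetric matrices on $K$, whose brackets span the skew-symmetric ones. This proves the claim.

**Step 5: Conclusion.**

Take $g=I$. For $j,k$ in a source clique $K$, (4) reads $(E_{kj}-E_{jk})\Sigma_{KK}^{-1}\in\mathfrak h$. This gives (b).

For (a), fix $k$ outside the source cliques and let $\mathcal U=\{x:e_kx^\top\in\mathfrak h\}$. Since $k$ is free, $e_k\in\mathcal U$. If $x\in\mathcal U$, $X\in\mathfrak h$ and $Xe_k=0$, then $[e_kx^\top,X]=e_kx^\top X$, so $X^\top x\in\mathcal U$.

Suppose that $e_l\in\mathcal U$, and let $j\ne k$ be a parent of $l$. We show that $e_j\in\mathcal U$.

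- If $l$ lies in no source clique, it is free. Taking $X=E_{lj}$ gives $e_j\in\mathcal U$.
- If $l$ lies in a source clique $K$, let $X$ range over (b). Then $X^\top e_l$ ranges over the hyperplane $\{x\in\mathbb R^K:e_l^\top\Sigma_{KK}x=0\}$. This hyperplane does not contain $e_l$, so $\mathbb R^K\subseteq\mathcal U$.

By induction along paths, $e_j\in\mathcal U$ for every ancestor $j$ of $k$. This gives (a) and completes the proof. ∎

### A.3 Proof of Corollary 2

Let $K$ be the component supporting $c$. Since $|K|\ge2$, some rotation $O$ satisfies $O^\top\Sigma_{KK}^{1/2}c_K=-\Sigma_{KK}^{1/2}c_K$. Let $M$ be block diagonal, equal to $\Sigma_{KK}^{1/2}O\Sigma_{KK}^{-1/2}$ on $K$ and to the identity elsewhere. Then $M\in\mathcal H$ and $M^\top c=-c$.

Realize $M$ by Theorem 1. Proposition 1 gives $\widehat M_N\to M$, and the convergence of $\mathcal J_N$ is uniform because $\bar s$ is bounded on $\mathbb C$. The statement about maximizers follows from uniform convergence and the continuity of $J$. ∎

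### A.4 Proof of Theorem 2

Write $X=(x_1,\dots,x_R)$. Let $G(X)$ be the $n\times(R-1)$ matrix with columns $x_2-x_1,\dots,x_R-x_1$.

**Step 1: Existence when $n\le2$ or $R\le n+2$.**

It suffices to find a smooth map $F:\mathcal X\to GL_n$ with $F(QX)=QF(X)$ whenever $\det Q>0$. The rule $\widehat A_X=\dot FF^{-1}$, with $F$ evaluated along the record, then has $M_X(t)=F(X(t))F(X(0))^{-1}$. If $\Phi_t=Q$, then $\det Q>0$ because flows preserve orientation, and so $M_X(t)=Q$.

Let $d=x_2-x_1$, which is nonzero.

- If $n=1$, take $F=d$.
- If $n=2$, let $S$ be the sample covariance and $U$ the counterclockwise quarter turn. Take $F=[\,d,\ \sqrt{\det S}\;US^{-1}d\,]$. Its determinant is $\sqrt{\det S}\;d^\top S^{-1}d>0$. Equivariance follows from $QUQ^\top=(\det Q)U$.
- If $R=n+1$, take $F=G(X)$.
- If $R=n+2$, let $\nu$ be the unit null vector of $G(X)$, signed so that appending the row $\nu^\top$ gives a positive determinant. It is smooth in $X$ and unchanged by $Q$. Also $\nu\ne e_1$, because $d\neq0$. The reflection exchanging $e_1$ and $\nu$ is therefore smooth in $X$. Its last $n$ columns form a basis $V(\nu)$ of $\nu^\perp$. Take $F=G(X)V(\nu)$.

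**Step 2: A family of records when $n\ge3$ and $R\ge n+3$.**

The complement of $\mathcal X$ in $\mathbb R^{nR}$ is a finite union of submanifolds. The sets $\{x_i=x_j\}$ have codimension $n$. For $r<n$, the set where $G(X)$ has rank $r$ has codimension $(n-r)(R-1-r)\ge R-n$. All these codimensions are at least 3.

Fix $X_0\in\mathcal X$. Let $O(t)$ be the rotation through $2\pi t/T$ in the first two coordinates. This loop is not contractible in $GL_n$, since it generates $\pi_1(SO(n))$. For $Z\in\mathbb R^{nR}$ and $(t,\lambda)\in[0,T]\times[0,1]$, put
$$X(t,\lambda)=(1-\lambda)X_0+\lambda\,O(t)X_0+t(T-t)\lambda(1-\lambda)Z.$$
This equals $O(t)X_0$ on the side $\lambda=1$, and $X_0$ on the other three sides.

If $X(t,\lambda)\notin\mathcal X$ at an interior point, solving for $Z$ expresses it as a smooth function of $t$, $\lambda$ and a point on one of the submanifolds above. These parameters have total dimension at most $nR-1$, so such $Z$ form a null set. Fix $Z$ outside that set. Then each $X(\cdot,\lambda)$ is a record.

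**Step 3: Each of these records comes from a neutral operation.**

Let $\chi$ be a smooth bump function with $\chi(0)=1$. Take its support radius smaller than every distance $|x_i(t,\lambda)-x_j(t,\lambda)|$ with $i\ne j$, which is possible by compactness. For fixed $t$, integrate the vector field
$$x\mapsto\sum_{i=1}^R\chi\big(x-x_i(t,\lambda)\big)\,\partial_\lambda x_i(t,\lambda)$$
in the variable $\lambda$, starting from the identity map.

This yields compactly supported diffeomorphisms $\Phi_t^\lambda$, smooth in all variables, that carry $X_0$ to $X(t,\lambda)$. The field vanishes at $t=0$ and $t=T$, so $\Phi_0^\lambda=\Phi_T^\lambda=\mathrm{id}$. Hence $t\mapsto\Phi^\lambda_t$ is the flow of a neutral operation with record $X(\cdot,\lambda)$.

**Step 4: Some reversal must occur.**

Given a rule, let $M(t,\lambda)$ be its pathway at time $t$ on the record $X(\cdot,\lambda)$. This is a continuous map from the rectangle to $GL_n$. Its restriction to the boundary is therefore a contractible loop.

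On the boundary, define $Q(t,\lambda)=O(t)$ if $\lambda=1$, and $Q(t,\lambda)=I$ otherwise. This loop is not contractible. At each boundary point, $Q$ is the true flow map of an operation with the given record. Indeed, use the linear flow $O(t)$ on the side $\lambda=1$, the zero field on the side $\lambda=0$, and Step 3 on the other two sides.

The two loops are not homotopic in $GL_n$. Hence $(1-r)M+rQ$ is singular at some boundary point, for some $r\in(0,1)$. A left null vector $c$ satisfies
$$c^\top M=-\tfrac{r}{1-r}\,c^\top Q,$$
which is a reversal. If the rule is exact for linear kinetics, then $M=Q$ on the sides $t=0$, $\lambda=0$ and $\lambda=1$. The reversal then occurs at $t=T$, at the end of a neutral operation. ∎

### A.5 Proof of Theorem 3

Let $\zeta_h=\Sigma(t_h)^{-1/2}\big(s(t_h)-\mathbb Es(t_h)\big)$ and $C_h=\mathbb E[\zeta_{h+1}\zeta_h^\top]$. Then $\zeta_{h+1}=C_h\zeta_h+r_h$, where $r_h$ is uncorrelated with $\zeta_h$ and has covariance $I-C_hC_h^\top$. The singular values of $C_h$ lie in $[\cos\phi_h,1]$. The matrix to be bounded is $C_{N-1}\cdots C_0-\mathbb E[\zeta_N\zeta_0^\top]$.

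Fix a unit vector $x$, let $\xi=x^\top\zeta_0$, and put
$$d_h=\mathbb E[\zeta_h\xi]-C_{h-1}\cdots C_0x,\qquad L_h=\sum_{i<h}\phi_i,\qquad\Pi_h=\prod_{i<h}\cos\phi_i.$$
Then $d_0=0$ and $d_{h+1}=C_hd_h+\mathbb E[r_h\xi]$. We show by induction that $|d_h|\le\Pi_h-\cos L_h$.

Let $\mathcal V_h\subset L^2$ be the span of the coordinates of $\zeta_h$. Every nonzero vector of $\mathcal V_i$ makes an angle of at most $\phi_i$ with $\mathcal V_{i+1}$. By the triangle inequality for angles, the distance from $\xi$ to $\mathcal V_h$ is at most $\sin L_h$.

For a unit vector $u$, write $|C_h^\top u|=\cos\psi$ with $0\le\psi\le\phi_h$. The variable $u^\top r_h$ has norm $\sin\psi$ and is orthogonal to $\mathcal V_h$. Therefore
$$u^\top d_{h+1}\le(\Pi_h-\cos L_h)\cos\psi+\sin L_h\sin\psi=\Pi_h\cos\psi-\cos(L_h+\psi).$$
The derivative of the right side in $\psi$ is $\sin(L_h+\psi)-\Pi_h\sin\psi$. It is nonnegative because $L_h+\psi\le\pi/2$. Taking $\psi=\phi_h$ completes the induction, and $h=N$ gives the first inequality. The second follows from $1-\cos L\le L^2/2$.

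For equality, monitor the nine batches of (2) at intervals $\phi_0,\dots,\phi_{N-1}$. Then $C_h=\cos\phi_h\,I$ and $D=\cos L\,I$. ∎

### A.6 Posterior Variance in Section 6

The mean squared residuals are $\frac23\sin^2\Delta$. By (3) with $R=9$, the entries of $B_h-\cos\Delta\,I$ are uncorrelated, each with variance $q=\frac14\sin^2\Delta$. For symmetric $S$, it follows that
$$\mathbb E[B_hSB_h^\top]=\cos^2\!\Delta\;S+q\,\mathrm{tr}(S)\,I.$$
This map multiplies $I$ by $\cos^2\Delta+2q$, and multiplies traceless matrices by $\cos^2\Delta$. Iterating from $S=e_1e_1^\top$ and subtracting the squared mean gives
$$\mathrm{Var}\big[(M_N)_{11}\mid\mathcal D\big]=\tfrac12\Big[\big(1-\tfrac12\sin^2\Delta\big)^N-\cos^{2N}\!\Delta\Big],\qquad\Delta=\pi/N.$$
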